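\documentclass[conference,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\hC}{\widehat{\mathsf C}}
\newcommand{\hth}{\hat\theta}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}

\title{$n$-Step Temporal Difference Learning with Optimal $n$ is Minimax Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far $n$-step temporal difference (TD) learning should look ahead, and prove that with this look-ahead no method is asymptotically more accurate in the worst case. The task is to find the best approximation of a value function by $d$ linear features from one trajectory of length $N$. The chain mixes at geometric rate $\rho$, its state space is arbitrary, and the features need not span the value function. In the average-reward case, the minimax excess mean squared error over all estimators is
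$(1+o(1))\,\sigma^2d\,\frac{1+\rho}{1-\rho}\,\frac{n_N}{N}$,
where $\sigma^2$ bounds the variance of the TD noise and $n_N=\lceil\log N/(2\log(1/\rho))\rceil$. Least-squares $n$-step TD with $n=n_N$ attains this value. In contrast, least-squares TD($\lambda$) has worst-case error at least of order $N^{-2/3}$ for every $\lambda$. We also prove finite-time upper and lower bounds that match in the mixing time, discount factor, approximation error and dimension. A rule that selects $n$ from the trajectory meets these bounds up to an iterated logarithm, without knowing the mixing time, the noise level or the approximation error. The same analysis yields the exact minimax risk for estimating a natural policy gradient.
\end{abstract}

\section{Introduction}

Most reinforcement learning (RL) algorithms contain a step that estimates the value function of a policy from observed transitions. Monte Carlo methods do this by fitting complete returns, whereas one-step temporal difference (TD) learning fits a single reward plus the current estimate at the next state. Two standard families lie in between: $n$-step TD, which uses $n$ rewards before bootstrapping, and TD($\lambda$), which averages over $n$ with geometric weights. Intermediate values of $n$ and $\lambda$ usually work best in experiments, and the two families are often treated as interchangeable \cite{SB}.

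The tradeoff behind this observation has a long history. A longer look-ahead improves the bound on the error of the TD fixed point \cite{TVR}, at the price of noisier targets. Tabular error bounds that are explicit in $n$ appear in \cite{KS,Chen}, and the asymptotic errors of tabular TD and Monte Carlo are compared in \cite{CR}. With linear features and independent one-step transitions, the bias of TD is shown to be unavoidable in \cite{MPW}. For trajectory data, \cite{MPWB} gives instance-dependent guarantees for estimating the TD($\lambda$) fixed point at a given $\lambda$. The closest work to ours is \cite{DW}. It bounds the estimation error of general multi-step methods and proves a minimax lower bound that is matched, up to logarithmic factors, by any weighting whose effective timescale is of constant order. A result at that resolution does not single out a value of $n$, nor does it separate $n$-step TD from TD($\lambda$).

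Less is known about choosing the look-ahead from data. Cross-validation of $\lambda$ is proposed in \cite{Mann}. A plug-in rule is outlined in \cite{MPWB}, where its sharp non-asymptotic analysis is left open. The general selection methods of \cite{LSK} compete with the best candidate up to a multiplicative constant, and such a constant also multiplies the approximation error that all candidates share. Our starting point is the paper of Mandal and Bhatnagar \cite{MB}, who pose the problem of finding the optimal $n$, attack it by stochastic approximation, and ask for finite-time guarantees. Their criterion is the mean squared $n$-step TD error. At the true value function this criterion is nondecreasing in $n$ (see Remark~\ref{rem:J}), so it captures only the variance side of the tradeoff.

We work with the error of the value estimate itself and answer three questions. Which $n$ is optimal? Can it be found from data? Could an estimator of some other kind, model-based or not, do better than $n$-step TD with the best $n$?

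The last question is the hard one. The variance of $n$-step TD grows with $n$ because each feature vector is multiplied by $n$ noise terms, and this looks like a defect of the algorithm. We show that it belongs to the problem. We construct rapidly mixing chains whose states carry a faint record of the last $n$ feature vectors, in a form that the learner cannot decode. Any estimator must then measure the effect of the features on the rewards at all $n$ lags, and it pays exactly the variance of $n$-step TD. Our contributions are the following.
\begin{enumerate}
\item We find the minimax risk of long-horizon policy evaluation with linear features, including the constant, and show that $n$-step TD with $n\approx\log N/(2\log(1/\rho))$ attains it (Theorem~\ref{thm:sharp}). For average reward this risk is of order $(\log N)/N$, so no estimator achieves the parametric rate.
\item We prove finite-time upper and lower bounds that match up to constants. They show how the look-ahead should depend on the mixing time, the approximation error and the sample size (Theorem~\ref{thm:finite}).
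\item We give a rule that selects $n$ from the trajectory and attains the finite-time rate up to a factor $1+O(d^{-1}\log\log n^*)$, where $n^*$ is the optimal look-ahead (Theorem~\ref{thm:adapt}).
\item We show that TD($\lambda$) misses the optimal rate by a polynomial factor for every $\lambda$, and that the optimal $n$ is unique to first order among sequences $n=o(N)$ (Theorem~\ref{thm:other}).
\item We obtain the exact minimax risk for estimating a natural policy gradient from one trajectory (Corollary~\ref{cor:pg}).
\end{enumerate}

Several ideas are borrowed. The regression of a value function on features involves a sum of cross-covariances, and $n$-step TD acts on this sum like a truncated lag window. In spectral estimation, such windows are known to give the rate $(\log N)/N$ when covariances decay geometrically \cite{PR,Ef}. Lower bounds for time series do not apply here, because our learner observes the full Markov state. Hiding a large state space by random labels is the birthday argument used in \cite{MPW}, and is in the spirit of \cite{RR}. Our selection rule follows the method of Goldenshluger and Lepski \cite{GL}. A related method was applied to off-policy evaluation in \cite{Su}.

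\section{The Proposed Methodology}

We first describe the model and the $n$-step TD estimate, and then the rule that selects $n$.

\subsection{The $n$-Step TD Estimate}

Fix a policy, and let $S_0,R_1,S_1,\dots,R_N,S_N$, $N\ge3$, be a trajectory of the resulting Markov reward process on a standard Borel space. The chain has transition operator $P$ and starts from its stationary distribution $\mu$. We write $\|\cdot\|_p$ for $L^p$ norms, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix. For a discount factor $\gamma\le1$ put
\[
V=\sum_{k\ge0}\gamma^kP^k(r-\E R_1),\qquad r(s)=\E[R_1\mid S_0=s].
\]
This is the value function minus its mean when $\gamma<1$, and the differential value function when $\gamma=1$. The \emph{TD noise}
\[
\xi_{t+1}=R_{t+1}-\E R_1+\gamma V(S_{t+1})-V(S_t)
\]
is a martingale difference sequence for $\mathcal F_t=\sigma(S_0,R_1,\dots,R_t,S_t)$. For a function $f$ of the state we write $f_t=f(S_t)$.

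The learner knows $\gamma$ and a feature map $\phi$ with values in $\mathbb R^d$. The covariance matrix $\Sigma$ of $\phi$ under $\mu$ is invertible and unknown. Write $V=\theta^{*\top}(\phi-\E\phi_0)+v$, where $v$ is uncorrelated with $\phi$. Additive constants play no role in policy improvement, so we measure the mean squared error modulo constants:
\[
\Var_\mu(\theta^\top\phi-V)=\|v\|_2^2+\ell(\theta),\qquad \ell(\theta)=(\theta-\theta^*)^\top\Sigma(\theta-\theta^*).
\]
The first term does not depend on $\theta$. Estimators therefore differ only in the \emph{excess error} $\ell$.

Fix parameters $\frac12\le\rho<1$, $\rho\le\gamma\le1$, $L\ge1$, $K\ge2$, $\sigma>0$ and $0\le\varepsilon\le\sigma\sqrt\tau$, where $\tau=1/(1-\rho)$. The condition $\gamma\ge\rho$ says that the horizon is at least the mixing time $\tau$. Let $\cM$ be the class of all processes and feature maps with the following properties.
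\begin{itemize}
\item[(A1)] $\|P^kf\|_2\le L\rho^k\|f\|_2$ for all $k\ge1$ and all $f\in L^2(\mu)$ with mean zero.
\item[(A2)] $\E[\xi_1^2\mid S_0]\le\sigma^2$ a.s., $\|V\|_2^2\le4\sigma^2\tau$, and $\|v\|_2\le\varepsilon$.
\item[(A3)] $\|f\|_6\le K\|f\|_2$ for all $f$ in the span $\mathcal H$ of $V$ and the centered features.
\end{itemize}
Every finite ergodic chain satisfies (A1) for some $L$ and $\rho$. The bound on $V$ is automatic if $L=1$ and the reward is a function of the current state, because then $\E\xi_1^2\ge\gamma^2(1-\rho^2)\|V\|_2^2$. One further condition is used for the selection rule only.
\begin{itemize}
\item[(A4)] $\E\xi_1^2\ge\sigma^2/K^2$, and $\E[e^{y\xi_1}\mid S_0]\le e^{y^2K^2\sigma^2/2}$ a.s.\ for all $y\in\mathbb R$.
\end{itemize}
All instances in our lower bounds satisfy (A4), so this condition does not make the problem easier.

An \emph{estimator} is any measurable function of the trajectory with values in $\mathbb R^d$. It may depend on the state space, the feature map and all parameters of $\cM$. Its worst-case risk is
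\[
\Risk(\hth)=\sup_{\cM}\ \E\min\{\ell(\hth),4\sigma^2\tau\}.
\]
The cap $4\sigma^2\tau$ is the error guaranteed by the estimate $\theta=0$. It keeps rare, nearly singular samples from dominating the expectation.

Let $\cI$ be a set of $M$ consecutive times. Bars denote averages over $\cI$, and
\[
\hC(a_t,b_t)=\frac1M\sum_{t\in\cI}(a_t-\bar a)(b_t-\bar b)^\top .
\]
With $G^n_t=\sum_{k<n}\gamma^kR_{t+k+1}$, the \emph{$n$-step TD estimate} $\hth_n$ is the solution of
\begin{equation}\label{eq:td}
\hC\big(\phi_t,\ G_t^n+\gamma^n\theta^\top\phi_{t+n}-\theta^\top\phi_t\big)=0 .
\end{equation}
This is the least-squares form \cite{Boyan} of $n$-step TD with an intercept: the TD increments sum to zero over $\cI$. We set $\hth_n=0$ if the system is singular. Unless stated otherwise, $\cI=\{0,\dots,N-n\}$.

\subsection{The Proposed Rule for Selecting $n$}

The variance of an $n$-step return is governed by $T(n)=\sum_{k<n}\gamma^{2k}$. The ratio $T(n)/n$ is nonincreasing, and $\gamma\ge\frac12$ gives
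\begin{equation}\label{eq:T}
\tfrac1{16}\min\{n,\tfrac1{1-\gamma}\}\le T(n)\le\min\{n,\tfrac1{1-\gamma}\},\qquad \Gamma(n):=\sum_{k<n}\gamma^k\le2T(n).
\end{equation}
In particular $T(n)\ge\tau/16$ for $n\ge\tau$. The rate-optimal look-ahead $n^*$ and the minimax rate $\psi$ will turn out to be
\begin{equation}\label{eq:nstar}
n^*=\lceil\tau\log(4L+\chi)\rceil,\qquad \psi=\frac{\sigma^2\tau d\,T(n^*)}{N},\qquad\text{where }\chi=\frac{\varepsilon^2N}{\sigma^2\tau^2d}.
\end{equation}

Since $\tau$, $\sigma$ and $\varepsilon$ are unknown in practice, Algorithm~\ref{alg} does not use them. It measures the noise in $\hth_m$ by a penalty built from the observed returns and eligibility traces. It measures the bias of $\hth_n$ by the amount by which estimates with a longer look-ahead differ from $\hth_n$ beyond their own noise. Below, $|\theta|_{\hat\Sigma}^2=\theta^\top\hat\Sigma\theta$.

\begin{algorithm}[ht]
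\caption{$n$-step TD with data-driven $n$}\label{alg}
\textbf{Input:} the trajectory, $\phi$, $\gamma$, and a constant $\kappa\ge1$.

Set $M=\lfloor N/3\rfloor$, $\cI=\{M,\dots,2M-1\}$ and $\cD=\{1,2,4,\dots\}\cap[1,M/\kappa]$.

Set $\tilde\phi=M^{-1}\sum_{t<M}\phi_t$ and $\hat\Sigma=\hC(\phi_t,\phi_t)$. Return $0$ if $\hat\Sigma$ is singular or $\cD$ is empty.

For each $m\in\cD$:

\qquad compute $\hth_m$ from \eqref{eq:td}, and $\hat J_m=\hC(G_t^m,G_t^m)$;

\qquad form $\tilde z_s=\sum_{t\in\cI:\,0\le s-t<m}\gamma^{s-t}(\phi_t-\tilde\phi)$ and $\hat W_m=\frac1{MT(m)}\sum_s\tilde z_s\tilde z_s^\top$;

\qquad set $\hat\Lambda_m=1+\lambda_{\max}(\hat\Sigma^{-1}\hat W_m)$;

\qquad set $\pen(m)=\big[\kappa\hat J_m\hat\Lambda_m\big(d+\log\log(16m\hat\Lambda_m)\big)/M\big]^{1/2}$.

For each $n\in\cD$, set $\crit(n)=\pen(n)+\max_{m\in\cD,\,m\ge n}\big(|\hth_m-\hth_n|_{\hat\Sigma}-\pen(m)\big)_+$.

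\textbf{Output:} the smallest minimizer $\hat n$ of $\crit$, and $\hth_{\hat n}$.
\end{algorithm}

\section{Finite-Time and Asymptotic Analysis}

The argument is organized as follows. Lemma~\ref{lem:mom} shows that lagged empirical covariances concentrate at a rate that does not depend on the lag. It leads to Proposition~\ref{prop:up}, a bias--variance bound for $n$-step TD with a sharp variance constant. Lemma~\ref{lem:hide} shows that in the worst case the state reveals nothing beyond its features. It leads to Proposition~\ref{prop:low}, which says that every estimator pays the same variance. Theorems~\ref{thm:finite} and~\ref{thm:sharp} combine the two propositions, and Theorem~\ref{thm:adapt} treats Algorithm~\ref{alg}.

Positive constants $C,c$ may change from line to line. They depend only on $K$, $L$ and, where one is present, the confidence level $\delta$. The estimates and the loss are equivariant under affine changes of the features, so in the upper bounds we assume $\E\phi_0=0$ and $\Sigma=I$. The Markov property and (A1) give
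\begin{equation}\label{eq:mix}
|\Cov(Y,Z)|\le L\rho^k\|Y\|_2\|Z\|_2
\end{equation}
whenever $k\ge0$, $Y$ is $\mathcal F_t$-measurable, and $Z$ is a function of $(S_{t+k},R_{t+k+1},S_{t+k+1},\dots)$. Put $\Lambda_0=1+2L\rho\tau$. Then $\tau\le\Lambda_0\le2L\tau$, and $\Lambda_0=\frac{1+\rho}{1-\rho}$ when $L=1$.

\begin{lemma}\label{lem:mom}
Let $f,g\in\mathcal H$ have unit $L^2$ norm.
\begin{itemize}
\item[(a)] For deterministic weights $a=(a_t)$, we have $\|\sum_ta_tf_t\|_2^2\le\Lambda_0|a|^2$ and $\|\sum_ta_tf_t\|_4^2\le C\tau|a|^2$.
\item[(b)] For every $n\ge0$, we have $\E\big(\hC(f_t,g_{t+n})-\E f_0g_n\big)^2\le C\tau/M$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first bound follows from \eqref{eq:mix} and $2|a_sa_t|\le a_s^2+a_t^2$. For $i\le j\le k\le l$, apply \eqref{eq:mix} once with $f_i$ split off and once with $f_l$ split off. A product of three factors has $L^2$ norm at most $K^3$, so
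\[
|\E f_if_jf_kf_l|\le LK^3\min\{\rho^{j-i},\rho^{l-k}\}\le LK^3\rho^{(j-i)/2}\rho^{(l-k)/2}.
\]
Hence $\E(\sum_t a_tf_t)^4\le24LK^3\big(\sum_{i\le j}|a_ia_j|\rho^{(j-i)/2}\big)^2\le C\tau^2|a|^4$.

(b) Let $Y_t=f_tg_{t+n}$. For $j\ge n$, \eqref{eq:mix} gives $\Cov(Y_0,Y_j)\le LK^4\rho^{j-n}$. For $0\le j<n$,
\[
\Cov(Y_0,Y_j)\le\E Y_0Y_j=\Cov(f_0,\ f_jg_ng_{n+j})\le LK^3\rho^j .
\]
Summing over $j$ gives $\Var(\bar Y)\le C\tau/M$. By (a), the centering term satisfies $\E(\bar f\bar g)^2\le\|\bar f\|_4^2K^2\le C\tau/M$.
\end{proof}

We next decompose the error. Let $X_t=\sum_{k<n}\gamma^k\xi_{t+k+1}$. Telescoping gives
\begin{equation}\label{eq:G}
G^n_t-\E G^n_t=X_t+V_t-\gamma^nV_{t+n}.
\end{equation}
Substituting this in \eqref{eq:td} shows that, whenever $\hat A_n=\hC(\phi_t,\phi_t-\gamma^n\phi_{t+n})$ is invertible,
\begin{equation}\label{eq:dec}
\hat A_n(\hth_n-\theta^*)=\hC(\phi_t,X_t)+\Delta_n,\qquad \Delta_n=\hC(\phi_t,v_t)-\gamma^n\hC(\phi_t,v_{t+n}).
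\end{equation}
Define $z_s=\sum_t\gamma^{s-t}\phi_t$ and $\alpha_s=\sum_t\gamma^{s-t}$, with both sums over those $t\in\cI$ for which $0\le s-t<n$. Then
\begin{equation}\label{eq:mart}
\hC(\phi_t,X_t)=\frac1M\sum_sz_s\xi_{s+1}-\bar\phi\bar X,\qquad \bar X=\frac1M\sum_s\alpha_s\xi_{s+1},\qquad \sum_s\alpha_s^2\le M\Gamma(n)^2 .
\end{equation}

\begin{remark}\label{rem:J}
At the true value function the $n$-step TD error is $X_t$. Its mean square, which is the criterion of \cite{MB}, equals $T(n)\E\xi_1^2$. In Algorithm~\ref{alg} a quantity of this size, $\hat J_m$, appears as one factor of the penalty.
\end{remark}

\begin{proposition}\label{prop:up}
Consider an instance in $\cM$. Let $\Lambda\ge1$ satisfy $\|\sum_ta_tu^\top\phi_t\|_2^2\le\Lambda|a|^2$ for all weights $a$ and unit vectors $u$; one may always take $\Lambda=\Lambda_0$. If $L\rho^n\le\eta\le\frac14$, there is an event $\mathcal E$ such that
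\begin{align*}
\Pb(\mathcal E^c)&\le\frac C{\eta^4}\Big(\frac{\tau d^2}M+\frac{\tau^2n^2}{\Lambda^2M^2}\Big),\\
\big(\E[\ell(\hth_n)1_{\mathcal E}]\big)^{1/2}&\le\frac{1+2\eta}{1-2\eta}\sqrt{\frac{\sigma^2\Lambda d\,T(n)}M}+C\varepsilon\Big(\rho^n+\sqrt{\frac{\tau d}M}\Big).
\end{align*}
\end{proposition}

\begin{proof}
Let $\mathcal E=\{\|\hat A_n-I\|\le2\eta,\ |\bar\phi|^2\le\eta^2\Lambda d/T(n)\}$. The matrix $A_n=I-\gamma^n\E\phi_0\phi_n^\top$ satisfies $\|A_n-I\|\le\eta$. Lemma~\ref{lem:mom}, applied entrywise, gives $\E\|\hat A_n-A_n\|^2\le C\tau d^2/M$ and $\E|\bar\phi|^4\le C\tau^2d^2/M^2$. Markov's inequality now bounds $\Pb(\mathcal E^c)$.

Since $z_s$ is $\mathcal F_s$-measurable,
\[
\E\Big|\sum_sz_s\xi_{s+1}\Big|^2\le\sigma^2\sum_s\E|z_s|^2\le\sigma^2\Lambda d\,MT(n).
\]
By \eqref{eq:T} and \eqref{eq:mart}, $\E\bar X^2\le4\sigma^2T(n)^2/M$. Thus $\E[|\bar\phi\bar X|^21_{\mathcal E}]\le4\eta^2\sigma^2\Lambda dT(n)/M$. Finally, $\E\phi_0v_0=0$ and $|\E\phi_0v_n|\le L\rho^n\varepsilon$, so Lemma~\ref{lem:mom}(b) gives $\E|\Delta_n|^2\le C\varepsilon^2(\rho^{2n}+\tau d/M)$. On $\mathcal E$ we have $\|\hat A_n^{-1}\|\le1/(1-2\eta)$. Apply Minkowski's inequality to \eqref{eq:dec} and \eqref{eq:mart}.
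\end{proof}

We turn to lower bounds. Suppose that the state is a pair $(\phi,y)\in\mathbb R^d\times[0,1)^p$ whose first component is the feature vector. A \emph{relabelling} replaces $y$ by its image under a Borel bijection of $[0,1)^p$. It changes neither $\theta^*$, nor $\ell$, nor the validity of (A1)--(A4).

\begin{lemma}\label{lem:hide}
Consider a measurable family of such processes, indexed by a parameter with a prior distribution, and a bounded loss. Suppose that each trajectory law has a Lebesgue density. For every estimator, the supremum of its expected loss over all parameters and relabellings is at least the Bayes risk of the experiment in which only the features and rewards are observed.
\end{lemma}

\begin{proof}
Cut $[0,1)^p$ into dyadic cells of side $2^{-k}$. Relabel by translating the cells according to a uniformly random permutation. Fix the parameter, let $f$ be the density of the trajectory, and let $f_k$ be its average over products of cells in the variables $y_0,\dots,y_N$. Then $\|f-f_k\|_1\to0$ by martingale convergence, so it suffices to consider data drawn from $f_k$.

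Under $f_k$, the features and rewards have their original law. The positions of the $y_t$ inside their cells are independent, uniform, and independent of everything else. The probability that two of the $y_t$ share a cell tends to zero. When no two do, the permuted cells form a uniform tuple of distinct cells, whatever the features and rewards are. The law of such a tuple is within $(N+1)^22^{-kp}$ in total variation of the law of independent uniform cells.

The relabelled trajectory therefore converges in total variation to the features and rewards accompanied by independent uniform labels. In this limit the estimator is a randomized function of the features and rewards. Integrate over the prior and use dominated convergence.
\end{proof}

We use two classical facts. The first is that the maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation \cite[Ch.~10]{Janson}. The second is the van Trees inequality \cite{GiL}. Consider a smooth model with Fisher information matrix $\mathcal J(\theta)$, and give $\theta\in[-h,h]^d$ the prior density $\prod_jh^{-1}\cos^2(\pi\theta_j/2h)$. Then every estimator has Bayes risk
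\begin{equation}\label{eq:vt}
\E|\hth-\theta|^2\ge\frac{d^2}{\sup_\theta\operatorname{tr}\mathcal J(\theta)+d\pi^2/h^2}.
\end{equation}
Projecting $\hth$ onto the cube shows that \eqref{eq:vt} also holds with the loss capped at $4dh^2$.

\begin{proposition}\label{prop:low}
Let $0\le a<\rho$, $n\ge1$ and $0<\eta\le\frac18$. Put
\[
q^2=\frac{\rho^2-a^2}{1-a^2},\quad D=\frac{\gamma^2(1-a^2)}{(1-\gamma a)^2},\quad \nu=\frac{\sigma^2D\,T(n)}N,\quad \Omega^2=1+\frac{\tau^3\rho^{-2n}}{q^2D\,T(n)^2}.
\]
Suppose that
\begin{equation}\label{eq:cond}
20\,d\nu\,\Omega^2\le\eta^3\varepsilon^2 .
\end{equation}
Then $40d\nu/\eta\le4\sigma^2\tau$, and every estimator satisfies
\[
\sup_{\cM}\ \E\min\{\ell(\hth),40d\nu/\eta\}\ge(1-4\eta)\,d\nu .
\]
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:cond} and $\varepsilon^2\le\sigma^2\tau$. Write $T=T(n)$.

\emph{Step 1: a chain with a fading record.}
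Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, and let $b=\sqrt{\rho^2-a^2}=q\sqrt{1-a^2}$. Define a matrix $F$ by
\[
Fe_0=ae_0+be_1,\qquad Fe_k=\rho e_{k+1}\quad(1\le k<n),\qquad Fe_n=0 .
\]
Its columns are orthogonal, so $\|F\|=\rho$. Let $x_t=(x_t^0,\dots,x_t^n)$, $t\in\mathbb Z$, be the stationary chain
\[
x_{t+1}=Fx_t+w_{t+1},\qquad w_t\ \text{i.i.d.}\ \mathcal N(0,I-FF^\top).
\]
Its stationary law is $\mathcal N(0,I)$, and $x^0$ is an autoregression with coefficient $a$.

Put $u_t=(x_t^0-ax^0_{t+1})/\sqrt{1-a^2}$. Then $\Cov(u_t,x_s^0)=\sqrt{1-a^2}\,a^{t-s}$ for $s\le t$, and this covariance vanishes for $s>t$. Hence the $u_t$ are independent standard normal variables. For $k\ge1$, the covariance $\Cov(x_t^k,x_s^0)$ equals $b\rho^{k-1}a^{t-k-s}$ for $s\le t-k$ and vanishes otherwise. Comparing the two formulas gives
\begin{equation}\label{eq:rec}
\E\big[x_t^k\mid(x^0_s)_{s\in\mathbb Z}\big]=q\rho^{k-1}u_{t-k}.
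\end{equation}

\emph{Step 2: the rewards.}
Define $\beta,\omega\in\mathbb R^{n+1}$ by
\[
\beta_0=0,\qquad \beta_k=\frac{(\gamma/\rho)^{k-1}}{q\sqrt D\,T}\quad(1\le k\le n),\qquad \omega=\beta+\gamma F^\top\omega .
\]
Then $\omega_k=\sum_{i=k}^n(\gamma\rho)^{i-k}\beta_i$ for $k\ge1$. In particular, $\omega_1=1/(q\sqrt D)$ and $\omega_0=\gamma b\omega_1/(1-\gamma a)=1$. With $\beta_*=\rho^{-n}/(q\sqrt D\,T)$, we have $\beta_k\le\beta_*\rho^{n-k}$ and $\omega_k\le\beta_*(n-k+1)\rho^{n-k}$ for $k\ge1$. Since $\sum_{m\ge0}(m+1)^2\rho^{2m}\le\tau^3$ and $\Omega^2=1+\tau^3\beta_*^2$, it follows that
\[
|\omega|\le\Omega,\qquad|\beta|\le\Omega/\tau .
\]

Let $h^2=\pi^2\nu/\eta$ and $B^2=dh^2(1+1/\eta)$. By \eqref{eq:cond}, $B^2\Omega^2\le\eta\varepsilon^2$. For $\theta=(\theta_1,\dots,\theta_d)\in[-h,h]^d$ put $\theta_0=(B^2-|\theta|^2)^{1/2}$, so that $|\theta|^2\le\eta\theta_0^2$. The state consists of $d+1$ independent copies $x_{0,t},\dots,x_{d,t}$ of the chain of Step 1. The features and rewards are
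\[
\phi_t=(x^0_{1,t},\dots,x^0_{d,t}),\qquad R_{t+1}=\sum_{j=0}^d\theta_j\,\beta^\top x_{j,t}+\sigma'\zeta_{t+1},
\]
where the $\zeta_t$ are independent standard normal variables and $\sigma'$ is chosen below.

The value function is $V=\sum_j\theta_j\omega^\top x_j$. Since $\omega_0=1$, we get $\theta^*=\theta$ and $\ell(\hth)=|\hth-\theta|^2$. Also $\|v\|_2\le\|V\|_2\le B\Omega\le\varepsilon$. Given the current state, the TD noise is Gaussian with variance $\sigma'^2$ plus
\[
\gamma^2B^2\omega^\top(I-FF^\top)\omega=B^2\big(\gamma^2|\omega|^2-|\omega-\beta|^2\big)\le2B^2|\omega||\beta|\le2\eta\sigma^2 .
\]
This term does not depend on $\theta$. Choose $\sigma'$ so that the total variance is $\sigma^2$; then $\sigma'^2\ge(1-2\eta)\sigma^2$. Thus (A2) and (A4) hold. Condition (A1) holds with $L=1$ by the fact on maximal correlation, and (A3) holds because $15^{1/6}<2$.

\emph{Step 3: reduction to a regression.}
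Map the coordinates other than the features into $(0,1)$ by the normal distribution function. By Lemma~\ref{lem:hide}, it suffices to bound the Bayes risk when only features and rewards are observed. We may also reveal the whole paths $(x^0_{j,s})_{s\in\mathbb Z}$ for $0\le j\le d$, whose law does not depend on $\theta$.

By \eqref{eq:rec}, $\beta^\top x_{j,t}=U_{j,t}+Y_{j,t}$, where
\[
U_{j,t}=\frac1{\sqrt D\,T}\sum_{k=1}^n\gamma^{k-1}u_{j,t-k}
\]
is a function of the revealed paths and has variance $1/(DT)$. The $Y_j$ are i.i.d.\ centered Gaussian processes, independent of the revealed paths. Because $\sum_{j=0}^d\theta_j^2=B^2$, the process $\sum_j\theta_jY_j$ has the law of $BY_0$ for every $\theta$. This is the purpose of the extra copy. The rewards can therefore be simulated, without knowledge of $\theta$, from
\[
R^\circ_{t+1}=\sum_{j=0}^d\theta_jU_{j,t}+\sigma'\zeta_{t+1},\qquad0\le t<N .
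\]

The derivative of the conditional mean of $R^\circ_{t+1}$ with respect to $\theta_j$ is $U_{j,t}-(\theta_j/\theta_0)U_{0,t}$. For the experiment formed by $R^\circ$ and the revealed paths, this gives
\[
\operatorname{tr}\mathcal J(\theta)=\frac{N(d+|\theta|^2/\theta_0^2)}{\sigma'^2DT}\le\frac{1+\eta}{1-2\eta}\cdot\frac d\nu .
\]
By \eqref{eq:vt}, the Bayes risk with cap $4dh^2\le40d\nu/\eta$ is at least $d\nu\big/\big(\frac{1+\eta}{1-2\eta}+\eta\big)\ge(1-4\eta)d\nu$.
\end{proof}

We record three consequences of \eqref{eq:T}, \eqref{eq:nstar} and $\varepsilon^2\le\sigma^2\tau$. For all $n\ge n^*$,
\begin{equation}\label{eq:facts}
\tau\le n^*\le C\tau\log N,\qquad L\rho^n\le\tfrac14,\qquad\varepsilon^2\rho^{2n}+\frac{\varepsilon^2\tau d}N\le\frac{2\sigma^2\tau^2d}N\le32\psi .
\end{equation}

\begin{theorem}\label{thm:finite}
Let $n^*$ and $\psi$ be given by \eqref{eq:nstar}.
\begin{itemize}
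\item[(a)] For every $\delta\in(0,1)$ there is a constant $C$ with the following property. If $N\ge C\tau d^2\log N$, then $\Pb(\ell(\hth_{n^*})\le C\psi)\ge1-\delta$ on every instance in $\cM$.
\item[(b)] If $N\ge4\tau d$, then for every estimator $\hth$ there is an instance in $\cM$, satisfying (A4), on which $\Pb(\ell(\hth)\ge c\psi)\ge c$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply Proposition~\ref{prop:up} with $\eta=\frac14$ and $\Lambda=\Lambda_0$. By \eqref{eq:facts} and the condition on $N$, we have $M\ge N/2$, $\Pb(\mathcal E^c)\le\delta/2$ and $\E[\ell(\hth_{n^*})1_{\mathcal E}]\le C\psi$. Markov's inequality finishes the proof.

(b) A random variable with values in $[0,Cy]$ and mean at least $cy$ exceeds $cy/2$ with probability at least $c/(2C)$. It therefore suffices to prove a lower bound of order at least $\psi$ on a capped risk, with a cap of the same order as the bound. Let $\chi_0\ge e^8$ be a large absolute constant.

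Suppose first that $\chi\ge\chi_0$. Apply Proposition~\ref{prop:low} with $a=\rho^2$, $\eta=\frac18$ and $n=\lceil(\tau/8)\log\chi\rceil$. Then $q^2\ge\frac15$, $\tau/36\le D\le4\tau$ and $\tau/16\le T(n)\le n$. Also $\rho^{-2n}\le e^{4n/\tau}\le e^2\sqrt\chi$. Hence
\[
d\nu\Omega^2\le C\frac{\sigma^2\tau^2d}N\Big(\frac n\tau+\rho^{-2n}\Big)\le\frac{C\varepsilon^2}{\sqrt\chi},
\]
and \eqref{eq:cond} holds if $\chi_0$ is large enough. Since $n\ge cn^*$, we have $d\nu\ge c\psi$, as required.

Suppose now that $\chi<\chi_0$. Then $\psi\le Cdh^2$, where $h^2=\sigma^2\tau^2/N$. Let the state $\phi_t$ consist of $d$ independent Gaussian autoregressions with unit variance and coefficient $\rho$. For $\theta\in[-h,h]^d$ let $R_{t+1}=(1-\gamma\rho)\theta^\top\phi_t+\sigma\zeta_{t+1}/\sqrt2$. Then $V=\theta^\top\phi$, $v=0$ and $|\theta|^2\le\sigma^2\tau/4$. The TD noise is conditionally Gaussian with variance $\sigma^2/2+\gamma^2(1-\rho^2)|\theta|^2\le\sigma^2$, so (A1)--(A4) hold. Here $\operatorname{tr}\mathcal J=2Nd(1-\gamma\rho)^2/\sigma^2\le8d/h^2$. Thus \eqref{eq:vt} gives the lower bound $dh^2/(8+\pi^2)$ with cap $4dh^2$.
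\end{proof}

\begin{remark}
By \eqref{eq:T}, the minimax rate is
\[
\psi\asymp\frac{\sigma^2\tau d}N\,\min\Big\{\frac1{1-\gamma},\ \tau\log\Big(2+\frac{\varepsilon^2N}{\sigma^2\tau^2d}\Big)\Big\}.
\]
While the approximation error $\varepsilon^2$ is below the noise level $\sigma^2\tau^2d/N$, a look-ahead of the order of the mixing time suffices. Beyond that point, each doubling of the data adds a fixed multiple of the mixing time to $n^*$. The cost of this growth stops when $n^*$ reaches the horizon $1/(1-\gamma)$.
\end{remark}

We now identify the constant. Let
\[
n_N=\Big\lceil\frac{\log N}{2\log(1/\rho)}\Big\rceil,
\]
and write $a_N\sim b_N$ when $a_N/b_N\to1$.

\begin{theorem}\label{thm:sharp}
Let $L=1$, and fix $d$, $\rho$, $\sigma$, $K$ and $\varepsilon>0$. Let $\gamma=1$, or more generally let $\gamma=\gamma_N\to1$. As $N\to\infty$,
\[
\inf_{\hth}\Risk(\hth)\ \sim\ \Risk(\hth_{n_N})\ \sim\ \sigma^2d\,\frac{1+\rho}{1-\rho}\,\frac{T(n_N)}N,
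\]
where the infimum is over all estimators. For $\gamma=1$ the right-hand side is asymptotic to
\[
\frac{\sigma^2d\,(1+\rho)}{2(1-\rho)\log(1/\rho)}\cdot\frac{\log N}N .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:T}, $T(n_N)\to\infty$, so terms of order $1/N$ are negligible. Fix $\eta\in(0,\frac18]$ and apply Proposition~\ref{prop:up} with $n=n_N$ and $\Lambda=\Lambda_0$. We have $\rho^{2n}\le1/N$, $M\sim N$ and $\Pb(\mathcal E^c)=O(1/N)$, uniformly over $\cM$. Hence
\[
\Risk(\hth_{n_N})\le(1+o(1))\Big(\frac{1+2\eta}{1-2\eta}\Big)^2\frac{\sigma^2d\Lambda_0T(n_N)}N .
\]

For the lower bound, fix $a\in[0,\rho)$ as well, and apply Proposition~\ref{prop:low} with $n=\lfloor(1-\eta)n_N\rfloor$. Then $D\to\frac{1+a}{1-a}$ and $\rho^{-2n}=O(N^{1-\eta})$. Thus $\nu\Omega^2\to0$, and \eqref{eq:cond} holds for large $N$. Since $T(n)\ge(n/n_N)T(n_N)$,
\[
\inf_{\hth}\Risk(\hth)\ge(1-o(1))(1-4\eta)(1-\eta)\,\sigma^2d\,\frac{1+a}{1-a}\,\frac{T(n_N)}N .
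\]
Let $\eta\to0$ and $a\to\rho$.
\end{proof}

In actor--critic methods, $\theta^*$ is itself the quantity of interest. Let $\gamma=1$, let $S_t$ be a state--action pair, and let $\phi$ be the score of a parametrized policy. Then $\Sigma$ is the Fisher matrix, $\E[\phi_0V_0]$ is the policy gradient \cite{SMSM}, and $\theta^*$ is the natural policy gradient \cite{Kakade}. The loss $\ell$ is the squared error in the Fisher metric. Let $\cM_{\rm pg}\subset\cM$ consist of the instances of this form.

\begin{corollary}\label{cor:pg}
Under the conditions of Theorem~\ref{thm:sharp} with $\gamma=1$, the minimax risk over $\cM_{\rm pg}$ is asymptotic to $\sigma^2d\,n_N/N$, and $\hth_{n_N}$ attains it.
\end{corollary}

\begin{proof}
Scores are martingale differences, so Proposition~\ref{prop:up} applies with $\Lambda=1$. In Proposition~\ref{prop:low} take $a=0$, so that $D=1$. Then $\phi_t$ is standard normal and independent of the past and of the other coordinates of $S_t$. We may thus regard $\phi_t$ as the action of the policy $\mathcal N(\vartheta,I)$ at $\vartheta=0$, whose score is $\phi_t$. The hard instances and their relabellings therefore lie in $\cM_{\rm pg}$. The rest of the proof of Theorem~\ref{thm:sharp} is unchanged.
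\end{proof}

It remains to show that the look-ahead can be learned.

\begin{theorem}\label{thm:adapt}
Let $\delta\in(0,1)$. There is $\kappa_0=\kappa_0(K,L,\delta)$, and for each $\kappa\ge\kappa_0$ there is $C_\kappa=C_\kappa(K,L,\delta)$, such that the following holds. If $N\ge C_\kappa\tau d^2\log N$, then on every instance in $\cM$ that satisfies (A4), the output of Algorithm~\ref{alg} obeys
\[
\ell(\hth_{\hat n})\le C_\kappa\,\psi\,\Big(1+\frac{\log\log(16n^*)}d\Big)
\]
with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $n$ be the smallest power of two with $n\ge16K^2n^*$. By \eqref{eq:facts} and the condition on $N$, we have $n\in\cD$ and $nd^2\le M$. Let $\cD'=\{m\in\cD:m\ge n\}$ and $w_m=1+\|\hat W_m\|$. The variables $X_t$, $z_s$, $\tilde z_s$ and $\alpha_s$ refer to the look-ahead under discussion. Each of Steps 1--5 produces an event of probability at least $1-\delta/5$. The constants $C,c$ do not depend on $\kappa$.

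\emph{Step 1: the matrices.}
By Lemma~\ref{lem:mom}(b), \eqref{eq:facts} and a union bound,
\[
\|\hat\Sigma-I\|\le\tfrac12\quad\text{and}\quad\|\hat A_m-I\|\le\tfrac12\quad\text{for all }m\in\cD',
\]
except with probability $C\tau d^2(\log N)/M\le\delta/5$. On this event $w_m/2\le\hat\Lambda_m\le2w_m$.

\emph{Step 2: the residual terms.}
Bounding a maximum by a sum, Lemma~\ref{lem:mom}(b) gives
\[
\E\max_{m\in\cD'}|\Delta_m|^2\le C\varepsilon^2\rho^{2n}+\frac{C\varepsilon^2\tau d}M\Big(1+\sum_{m\in\cD'}\gamma^{2m}\Big).
\]
We bound the last sum in two ways. Since $N\ge\tau d^2$, the number of its terms is at most $1+\log_2(N/\tau)\le C\log(1+N/(\tau d))$. Concavity of the logarithm and $\varepsilon^2\le\sigma^2\tau$ give
\[
\varepsilon^2\log\Big(1+\frac N{\tau d}\Big)\le\sigma^2\tau\log(1+\chi)\le\sigma^2n^*.
\]
If $\gamma<1$, then also $\gamma^{2m}\le1/(2m(1-\gamma))$, so the sum is at most $1/(\tau(1-\gamma))$. By \eqref{eq:T}, the two bounds yield $\varepsilon^2\sum_{m\in\cD'}\gamma^{2m}\le C\sigma^2T(n^*)$. Now \eqref{eq:facts} and Markov's inequality give $\max_{m\in\cD'}|\Delta_m|^2\le C\psi$ with the required probability.

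\emph{Step 3: the variance of the returns.}
Let $m\in\cD'$. Since $X_t$ is orthogonal to $V_t$, we have $\|X_t+V_t\|_2^2\ge\sigma^2T(m)/K^2$. Since $\gamma^{2m}\le T(m)/m$ and $m\ge16K^2\tau$, we have $\gamma^{2m}\|V\|_2^2\le\sigma^2T(m)/(4K^2)$. Hence \eqref{eq:G} gives $\Var(G_t^m)\ge\sigma^2T(m)/(4K^2)$.

By (A4), $X_t$ is sub-Gaussian with variance proxy $K^2\sigma^2T(m)$. Also $\|V\|_4^2\le4K^2\sigma^2\tau$. Therefore $\|G_t^m-\E G_t^m\|_4^2\le C\sigma^2T(m)$. By \eqref{eq:mix}, functions of $G_t^m$ and $G^m_{t+j}$ have correlation at most $L\rho^{j-m}$ for $j\ge m$. Apply Chebyshev's inequality to the first two empirical moments of $G_t^m-\E G_t^m$. It shows that $\hat J_m/\Var(G_t^m)\in[\frac12,2]$ except with probability $Cm/M$. These probabilities sum to at most $C/\kappa\le\delta/5$. Thus
\[
c\,\sigma^2T(m)\le\hat J_m\le C\sigma^2T(m)\quad\text{for all }m\in\cD'.
\]

\emph{Step 4: the martingale terms.}
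We have
\[
\hC(\phi_t,X_t)=\frac1M\sum_s\tilde z_s\xi_{s+1}-(\bar\phi-\tilde\phi)\bar X,
\]
and $\tilde z_s$ is $\mathcal F_s$-measurable. Fix $m=2^i\in\cD$, an integer $j\ge0$ and a unit vector $u$. The exponential supermartingale provided by (A4) gives, for $y>0$,
\[
\Pb\Big(\sum_su^\top\tilde z_s\xi_{s+1}>K\sigma\sqrt{2^{j+1}MT(m)\,y},\ \ w_m\le2^j\Big)\le e^{-y}.
\]
Take $y=d\log5+2\log((i+1)(j+1))+\log(30/\delta)$. Sum over $i$, $j$ and a $\frac12$-net of at most $5^d$ unit vectors, and then use $j=\lceil\log_2w_m\rceil$. Except with probability $\delta/10$, for all $m\in\cD$,
\[
\Big|\frac1M\sum_s\tilde z_s\xi_{s+1}\Big|^2\le CZ_m,\qquad Z_m:=\frac{\sigma^2T(m)\,w_m\big(d+\log\log(16mw_m)\big)}M .
\]

The same argument with the deterministic weights $\alpha_s$ gives $\bar X^2\le C\sigma^2\Gamma(m)^2\log\log(16m)/M$ for all $m\in\cD$, except with probability $\delta/10$. Moreover, $M\Gamma(m)(\bar\phi-\tilde\phi)=\sum_s\tilde z_s$, and this sum has at most $2M$ nonzero terms. The Cauchy--Schwarz inequality in each direction gives $\Gamma(m)^2|\bar\phi-\tilde\phi|^2\le2T(m)w_m$. Altogether,
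\[
|\hC(\phi_t,X_t)|^2\le CZ_m\quad\text{for all }m\in\cD.
\]

\emph{Step 5: the traces at look-ahead $n$.}
Since $\tilde z_s=z_s-\alpha_s\tilde\phi$, \eqref{eq:T} and \eqref{eq:mart} give
\[
\|\hat W_n\|\le\frac2{MT(n)}\Big\|\sum_sz_sz_s^\top\Big\|+8T(n)|\tilde\phi|^2 .
\]
The last term has mean at most $8n\Lambda_0d/M\le C\tau$. By Lemma~\ref{lem:mom}(a), $\|\E\sum_sz_sz_s^\top\|\le\Lambda_0MT(n)$, and each entry of $z_sz_s^\top$ has $L^2$ norm at most $C\tau T(n)$. Each entry depends on at most $n$ consecutive states. By \eqref{eq:mix}, its sum over $s$ has variance at most $CMn\tau^2T(n)^2$. Summing over the $d^2$ entries and using $nd^2\le M$ gives $\E\|\hat W_n\|\le C\tau$. Hence $w_n\le C\tau$ with the required probability.

\emph{Step 6: conclusion.}
Work on the intersection of the five events. Steps 1 and 3 give $Z_m\le C\pen(m)^2/\kappa$ for $m\in\cD'$. If $\kappa_0$ is large enough, \eqref{eq:dec} and Steps 1, 2 and 4 therefore yield
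\[
|\hth_m-\theta^*|_{\hat\Sigma}\le\pen(m)+C\sqrt\psi\quad\text{for all }m\in\cD'.
\]
By the triangle inequality, $\crit(n)\le2\pen(n)+C\sqrt\psi$.

If $\hat n\le n$, the definition of $\crit$ gives $|\hth_{\hat n}-\hth_n|_{\hat\Sigma}\le\crit(\hat n)+\pen(n)$. If $\hat n>n$, it gives $|\hth_{\hat n}-\hth_n|_{\hat\Sigma}\le\crit(n)+\pen(\hat n)$. Both bounds are at most $2\crit(n)$. Hence
\[
|\hth_{\hat n}-\theta^*|_{\hat\Sigma}\le5\pen(n)+C\sqrt\psi .
\]
Finally, $\tau\le n^*\le n\le Cn^*$. Steps 1, 3 and 5 thus give $\pen(n)^2\le C\kappa\psi\,(1+d^{-1}\log\log(16n^*))$. Since $\ell(\theta)\le2|\theta-\theta^*|_{\hat\Sigma}^2$, the theorem follows.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:finite}(b), Algorithm~\ref{alg} is minimax optimal up to a constant factor whenever $d\ge\log\log(16n^*)$. This covers, for example, all $d\ge3$ when $n^*\le10^7$.
\end{remark}

\section{Comparisons with Other Returns}

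We now compare the optimal look-ahead with other values of $n$ and with TD($\lambda$), in the average-reward case. For $\lambda\in[0,1]$ take $\cI=\{0,\dots,N-1\}$ and the traces $z_t^\lambda=\sum_{s\le t}\lambda^{t-s}(\phi_s-\bar\phi)$. The least-squares TD($\lambda$) estimate $\hth^\lambda$ solves
\[
\hC\big(z_t^\lambda,\ R_{t+1}+\theta^\top\phi_{t+1}-\theta^\top\phi_t\big)=0,
\]
and is zero if this system is singular. We use Gaussian hypercontractivity: a polynomial $g$ of degree at most two in jointly Gaussian variables satisfies $\|g\|_4\le3\|g\|_2$ \cite[Ch.~5]{Janson}.

\begin{theorem}\label{thm:other}
Assume the conditions of Theorem~\ref{thm:sharp} with $\gamma=1$, and fix $\eta\in(0,1)$. There is $c>0$, depending on the fixed parameters, such that the following hold as $N\to\infty$.
\begin{itemize}
\item[(a)] If $n\le(1-\eta)n_N$, then $\Risk(\hth_n)\ge cN^{-(1-\eta)}$.
\item[(b)] If $n\ge(1+\eta)n_N$ and $n=o(N)$, then $\Risk(\hth_n)\ge(1+\eta-o(1))\inf_{\hth}\Risk(\hth)$.
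\item[(c)] $\inf_{\lambda\in[0,1]}\Risk(\hth^\lambda)\ge cN^{-2/3}$.
\end{itemize}
\end{theorem}

\begin{proof}
In this proof, constants may depend on all the fixed parameters. For $k\ge1$ define an instance $\mathsf M_k$ as follows. Take one copy of the chain in Step 1 of Proposition~\ref{prop:low}, with $a=0$ and $k$ in place of $n$. The features are $x^0$ and $d-1$ further state coordinates that are i.i.d.\ standard normal. The reward is $R_{t+1}=\beta x_t^k+\sigma\zeta_{t+1}/\sqrt2$ with $\beta=\varepsilon/(2\tau)$. Then $V=\beta\sum_{i=0}^k\rho^{k-i}x^i$ and $\|V\|_2^2\le\min\{\varepsilon^2,\sigma^2/4\}$, so (A1)--(A4) hold. Also $\theta^*=(\beta\rho^k,0,\dots,0)$.

(a) On $\mathsf M_n$ we have $\E\phi_0v_n=\theta^*$ and $\E\phi_0\phi_n^\top=0$. By Lemma~\ref{lem:mom} and \eqref{eq:mart}, $\hat A_n\to I$ in probability, and the right-hand side of \eqref{eq:dec} equals $-\theta^*+O_{\Pb}(\sqrt{n/N})$. Now $|\theta^*|^2=\beta^2\rho^{2n}\ge cN^{-(1-\eta)}$, which is of larger order than $n/N$. Hence $\ell(\hth_n)\ge|\theta^*|^2/4$ with probability tending to one.

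(b) Let the features be independent Gaussian autoregressions with unit variance and coefficient $\rho$. Let the rewards be i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the features. Then $V=0$, and the right-hand side of \eqref{eq:dec} is $g=\hC(\phi_t,X_t)$.

For all but $O(n)$ indices $s$, we have $\E|z_s|^2=d\sum_{i,j<n}\rho^{|i-j|}\sim d\Lambda_0n$. Also $\E|\bar\phi\bar X|^2=O(n^2/N^2)$. By \eqref{eq:mart}, $\E|g|^2\sim\sigma^2d\Lambda_0n/N$. We have $\hat A_n\to I$ and $g\to0$ in probability. By hypercontractivity, an event of vanishing probability contributes only $o(\E|g|^2)$ to $\E|g|^2$. Hence $\Risk(\hth_n)\ge(1-o(1))\sigma^2d\Lambda_0n/N$. Compare this with Theorem~\ref{thm:sharp}.

(c) We use $\mathsf M_1$. Let $\delta_t=R_{t+1}+\theta^{*\top}(\phi_{t+1}-\phi_t)$, and let $g$ be the first coordinate of $\hC(z^\lambda_t,\delta_t)$. Put $\hat A=\hC(z_t^\lambda,\phi_t-\phi_{t+1})$ and $H=1/(1-\lambda)\in[1,\infty]$. If $\hat A$ is invertible, then $\ell(\hth^\lambda)\ge g^2/\|\hat A\|^2$. Otherwise $\ell(\hth^\lambda)=\beta^2\rho^2$.

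With $z^\lambda_{-1}=0$, summation by parts gives
\[
N\hat A=\sum_{t<N}(z_t^\lambda-z_{t-1}^\lambda)\phi_t^\top-z^\lambda_{N-1}\phi_N^\top-\bar z^\lambda(\phi_0-\phi_N)^\top .
\]
The $L^2$ norm of $z_t^\lambda$ is at most $\min\{H,N\}\sqrt d$. That of $z_t^\lambda-z_{t-1}^\lambda=\phi_t-\bar\phi-(1-\lambda)z_{t-1}^\lambda$ is therefore at most $2\sqrt d$. Hence $\E\|\hat A\|\le C$. By hypercontractivity and the Paley--Zygmund inequality, $\Pb(g^2\ge\frac12\E g^2)\ge1/324$. It thus suffices to show that $\E g^2\ge cN^{-2/3}$, uniformly in $\lambda$. From now on, $\phi_t$ and $z_t^\lambda$ denote first coordinates.

Suppose that $H<N^{1/3}$. For $t\ge1$ we have $\E[\delta_t\sum_{s\le t}\lambda^{t-s}\phi_s]=\beta\rho(\lambda-1)$. Centering adds two terms to $g$, namely $-\bar z^\lambda\bar\delta$ and $-\bar\phi\,N^{-1}\sum_t\delta_t\sum_{k\le t}\lambda^k$. The sequence $\delta_t$ is centered and $2$-dependent. Each of the two terms is therefore a product of factors with $L^2$ norms $O(N^{-1/2})$ and $O(HN^{-1/2})$. Hence $\E g=-\beta\rho/H+O(H/N)$, and $\E g^2\ge cN^{-2/3}$.

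Suppose that $H\ge N^{1/3}$. Conditioning on the states gives
\[
\E g^2\ge\frac{\sigma^2}{2N^2}\sum_t\E(z_t^\lambda-\bar z^\lambda)^2=\frac{\sigma^2}{2N^3}\sum_{t<t'}\E(z^\lambda_{t'}-z^\lambda_t)^2 .
\]
Let $p=\lceil\min\{H,N\}/8\rceil$, $t<N/4$ and $N/2\le t'<3N/4$. Write
\[
z_{t'}^\lambda-z_t^\lambda=\sum_{s<N}(a_s-\bar a)\phi_s,\qquad a_s=\lambda^{t'-s}1_{s\le t'}-\lambda^{t-s}1_{s\le t}.
\]
We have $a_s\ge\frac12$ for $t'-p<s\le t'$, and $a_s=0$ for $t'<s\le t'+p$. Therefore $\E(z^\lambda_{t'}-z^\lambda_t)^2=\sum_s(a_s-\bar a)^2\ge p/8$. There are at least $cN^2$ such pairs $(t,t')$. Hence $\E g^2\ge cp/N\ge cN^{-2/3}$.
\end{proof}

\begin{remark}
The gap in (c) has a simple source. To limit its memory to $H$ steps, TD($\lambda$) also discounts the shortest lags, and this leaves a bias of order $1/H$. The $n$-step return gives full weight to every lag it keeps, so its bias is of order $\rho^n$. The variances are comparable when $H=n$. Since $\mathsf M_1\in\cM_{\rm pg}$, the gap also applies to the natural gradient critics of Corollary~\ref{cor:pg}.
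\end{remark}

\section{Conclusions}

We determined the optimal look-ahead for $n$-step TD with linear features and showed that the resulting estimate is minimax optimal among all estimators. For long horizons this holds with the exact constant, and for average reward no choice of $\lambda$ lets TD($\lambda$) reach even the optimal rate. We also showed that the look-ahead can be selected from the trajectory at the cost of at most an iterated logarithm.

The results have limits that suggest further work. They concern the least-squares form of TD, a stationary trajectory, and horizons at least as long as the mixing time. It remains to attain the same constant with an incremental recursion and to choose its step-size jointly with $n$. The finite-time upper bounds need $N\gtrsim\tau d^2\log N$, and we do not know whether $d^2$ can be replaced by $d$. The lower bounds describe state spaces that are too large for states to be revisited, which leaves open the transition to the tabular regime. Finally, Algorithm~\ref{alg} is shown to attain the rate but not the exact constant, and its parameter $\kappa$ has not been calibrated numerically.

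\end{document}
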